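# How Sparse Can Attention Be Without Changing the Generated Text? A $\sqrt n$ Window Is Enough, and ReLU Needs It

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention is usually judged by its error in one attention layer. We require instead that the whole generated text, of length $n$, have the distribution of the dense model up to vanishing total variation distance. For causal softmax transformers of any fixed depth with weights of norm $n^{o(1)}$, we determine, up to $n^{o(1)}$ factors, how many attention entries per token a decoder with top-$k$ access to the scores must read. We assume nothing about the prompt, and the attention matrix need not be sparse.

- An average window of $n^{1/2+o(1)}$ entries suffices for every Lipschitz transformer. For ReLU the exponent $1/2$ is optimal.
- The exponent is set by the smoothness $\alpha\ge1$ of the token-wise maps. It is exactly $1/\alpha$ for a fixed window, and exactly $\max\{0,1/\alpha-1/2\}$ for a window that varies between steps.
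- A decoder that processes each attention row only once needs $n^{1-o(1)}$ entries per token, even for two layers with smooth maps.

## 1 Introduction

Generating $n$ tokens with a transformer involves $\Theta(n^2)$ query-key scores. Sparse attention keeps only $k$ of them per token. Deng, Song, Xiong and Yang [DSXY24] asked how the window $k$ must grow for the approximation to be *stable*, so that its error vanishes as $n\to\infty$. For one layer on independent bounded inputs, they argued that $k=n^C$ suffices for any $C\in(0,1)$ and that $k=o(\log n)$ does not.

Their positive result measures the entrywise error of the attention matrix, which does not control the model's behavior. On a uniform row, top-$k$ has entrywise error at most $1/k$ while discarding almost all the mass.

Bounds on the attention output also fall short. An error $\varepsilon$ in each next-token distribution can be detected after about $\varepsilon^{-2}$ tokens, so a text of length $n$ calls for $\varepsilon\approx n^{-1/2}$. At that accuracy, sampling estimators read $\varepsilon^{-2}\approx n$ keys, and coreset bounds are exponential in the query and key norms. This leaves the following question.

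> *How many attention entries per token are needed to generate text that no test can distinguish from the dense model's text?*

**Our Contributions.** We answer with matching upper and lower bounds. The table gives the optimal exponent $C$ of the window $n^C$.

| Decoder | ReLU ($\alpha=1$) | Squared ReLU ($\alpha=2$) | General $\alpha$ | GELU, SiLU |
|---|---|---|---|---|
| Each row processed once | $1$ | $1$ | $1$ | $1$ |
| Fixed window | $1$ | $1/2$ | $1/\alpha$ | $0$ |
| Variable window | $1/2$ | $0$ | $\max\{0,\frac1\alpha-\frac12\}$ | $0$ |

Each activation stands for its smoothness class, defined in Section 3.

- One decoder attains the last two rows at every fixed depth, without changing the weights. Its overhead is polynomial in the weight norms, so saturated softmax is covered (Section 4).
- When the scores are $o(\log n)$, no retrieval primitive is needed, and ReLU transformers can be sampled with $n^{3/2+o(1)}$ token-wise operations (Section 4).
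- Both exponents are optimal already for one layer and one neuron (Section 5).
- Returning to old rows is necessary (Section 6).

As in [DSXY24], top-$k$ retrieval is treated as a primitive, except in Corollary 4.2. The overhead is exponential in the depth, so the results are asymptotic. The lower bounds are unconditional, but they apply to decoders that access the scores as a black box.

## 2 Related Work

**Sparse and Efficient Attention.** Sampling, often combined with retrieval, estimates softmax averages at the Monte Carlo rate [MLE17, CSY+24, LDC+26]. Discrepancy methods [KSH+25, LAK26] give coresets of size about $\sqrt d\,e^{\rho+o(\rho)}/\varepsilon$, where $\rho$ bounds the product of query and key norms. At $\varepsilon\approx n^{-1/2}$ this also gives about $\sqrt n$ keys if $\rho=o(\log n)$, but it gives no saving once $\rho\ge\frac12\log n$. Cohen [Coh26] measures median values of $\rho$ above 40 in two open models.

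Speculative decoding [LKM23] preserves the output law but verifies every token with the dense model. Rectified sparse attention [SYD+25] repairs the cache by periodic dense passes. We know of no earlier subquadratic bound on the number of entries needed to preserve the law of a whole generation with polynomial dependence on the weights.

**Theoretical Limits.** Approximating attention is conditionally hard when the entries are large [AS23, HAP+26], which is a reason to separate retrieval from the rest of the computation. Yang and Li [YL26] distinguish sparse weights from compressible outputs. Ding [Din26] proves expressivity lower bounds for top-$k$ transformers.

**Bernoulli Factories and Multilevel Monte Carlo.** A Bernoulli factory turns $p$-coins into an $f(p)$-coin [KO94, NP05]. Holtz, Nazarov and Peres [HNP11] show that, for non-integer $\alpha$, smoothness $C^\alpha$ corresponds to a tail $N^{-\alpha/2}$ for the number of tosses. This one-variable theorem is the closest precedent for our exponents. A transformer needs a version for nested vector-valued means, with no loss of exponent across layers.

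We build on multilevel debiasing [Gil08, RG15, BG15] and extrapolation [LP17]. Syed and Wang [SW23] give unbiased estimators of nested expectations with moment bounds. Sampling calls for estimators that are bounded on every execution. We obtain these by a change of measure based on the potential $\cosh\|x\|$ of Pinelis [Pin94]. We also use rejection with simulated coins [DHKN17] and sampling by hashing and search [BGP00, EGSS13].

## 3 Preliminary

**Notation.** Vector norms are Euclidean, and derivatives carry operator norms. Fix a real $\alpha\ge1$ and put $m=\lceil\alpha\rceil-1$. Constants in $O(\cdot)$ may depend on $\alpha$.

Let $[f]_\alpha$ be the least common bound on $\sup\|D^jf\|$ for $1\le j\le m$ and on the $(\alpha-m)$-Hölder constant of $D^mf$. Thus $[f]_1$ is the Lipschitz constant. Put $\|f\|_\alpha=\max\{[f]_\alpha,\sup\|f\|\}$.

**Definition 3.1 (Transformer).** Tokens from a finite vocabulary are embedded as $h_i^0=E_i(x_i)$. For each layer $\ell\in[L]$, head $a\in[H]$ and $j\le i$, set
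$$s_{ij}^{\ell,a}=S_{ij}^{\ell,a}(h_i^{\ell-1},h_j^{\ell-1}),\qquad o_i^{\ell,a}=\frac{\sum_{j\le i}e^{s_{ij}^{\ell,a}}V^{\ell,a}(h_j^{\ell-1})}{\sum_{j\le i}e^{s_{ij}^{\ell,a}}},$$
$$h_i^\ell=F^\ell(h_i^{\ell-1},o_i^{\ell,1},\dots,o_i^{\ell,H}).$$
After a prompt $x_1,\dots,x_{n_0}$, the token $x_{t+1}$ equals $y$ with probability proportional to $\exp U_y(h_t^L)$. We write $\mathcal P$ for the resulting law of $(x_1,\dots,x_n)$.

**Assumption.** The transformer is *$(\alpha,\Lambda)$-regular* for some $\Lambda\ge2$. This means that all of $\|E_i(x)\|$, $\|V^{\ell,a}\|_\alpha$, $\|F^\ell\|_\alpha$, $[S_{ij}^{\ell,a}]_\alpha$ and $[U_y]_\alpha$ are at most $\Lambda$. The scores themselves need not be bounded.

Standard pre-norm transformers satisfy this, with rotary embeddings and arbitrary additive position biases. One smoothly truncates $F^\ell$ outside a ball containing all hidden states, which leaves the model unchanged. Then $\Lambda$ is polynomial in the model dimensions, the weight norms and the inverse of the normalization layer's regularizer. ReLU gives $\alpha=1$, squared ReLU gives $\alpha=2$, and GELU and SiLU allow every $\alpha$.

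### 3.1 Sparse Decoders

**Definition 3.2 (Top-$k$ call).** A call specifies a layer, a head, a row $i$, a mask $J\subseteq[i]$, an integer $\kappa\ge1$, a query state $g$ and key states $(g_j)_{j\in J}$. It returns the $\min\{\kappa,|J|\}$ indices with the largest scores $S_{ij}(g,g_j)$, breaking ties toward smaller indices. It also returns these scores and their Taylor polynomials of degree $m$. The call is *charged* $\kappa$.

A call with $|J|=1$ evaluates one score. For dot-product scores, evaluating the Taylor polynomial takes $O(1)$ further inner products. For $\alpha=1$ there are no derivatives.

**Definition 3.3 (Decoder and window).** A decoder is a randomized algorithm that knows the transformer except for the score functions, which it accesses by calls. At step $t$ it has $x_1,\dots,x_t$, makes calls on rows $i\le t$, and outputs $x_{t+1}$ if $t\ge n_0$. Let $k_t$ be the total charge of step $t$ over all rows, layers and heads. The decoder

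- has *fixed window* $k$ if always $k_t\le k$;
- has *variable window* $k$ if $\frac1n\sum_t\mathbb E k_t\le k$;
- is *single-pass* if step $t$ makes calls only on row $t$.

In both kinds of window, $k$ may depend on $n$, as [DSXY24] recommend. Ordinary top-$k$, sliding-window and sampled attention are single-pass.

**Problem Definition: Stable Sparse Generation.** Let $\widetilde{\mathcal P}$ be the law of the decoder's text. Its *error* is $d_{\rm TV}(\widetilde{\mathcal P},\mathcal P)$. A decoder is *stable* if its worst-case error, over regular transformers and prompts, tends to zero as $n\to\infty$. The *sparsity exponent* is the infimum of the $C\ge0$ for which a stable decoder with window $n^C$ exists.

## 4 Theoretical Insight I: A $\sqrt n$ Window Reproduces Dense Generation

A *basic operation* is an evaluation of a token-wise map or its Taylor polynomial, a vector operation, or a draw from an explicit distribution. We use exact real arithmetic.

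**Theorem 4.1.** Let $n\ge2$ and $\delta\in(0,1/2)$. There is a decoder with error at most $\delta$ for every $(\alpha,\Lambda)$-regular transformer and every prompt. At each step,
$$k_t\le\Xi\cdot\Big(\frac n{\delta^2}\Big)^{1/\alpha}\ \text{ always},\qquad \mathbb E k_t\le\Xi\cdot\Big(\frac n{\delta^2}\Big)^{\max\{0,\,1/\alpha-1/2\}},$$
where $\Xi=(H\Lambda\log(n/\delta))^{O(L)}$. The same bounds hold for the number of basic operations outside the calls.

*Proof sketch.* The decoder keeps a coarse cache of hidden states that predicts every score to within $1$. Top-$k$ calls let it sample from the cached attention rows. The true hidden states are then nested expectations, under these rows, of maps with polynomially bounded norms.

We write each true state as $\sum_r\mathbb E\Delta_r$, where $\Delta_r$ costs about $2^r$ and *always* has norm at most about $2^{-\alpha r/2}$. The main lemma shows that such expansions survive composition with a $C^\alpha$ map with the same rates, so depth does not affect the exponent.

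A token proposed from the cache is accepted using one correction $\Delta_r$, with $r$ chosen with probability about $2^{-\alpha r/2}$. Truncating at $2^r\approx(n/\delta^2)^{1/\alpha}$ leaves relative bias $O(\delta/\sqrt n)$ per token, hence total divergence $O(\delta^2)$. Appendices B and C give the full proof. ∎

**Corollary 4.2.** Suppose also that, with probability at least $1-\delta$ under $\mathcal P$, all scores lie in $[-B,B]$. Then error $3\delta$ is achievable using only single-score evaluations, with the bounds of Theorem 4.1 multiplied by $e^{2B}$.

**Discussion.** For fixed $L$, $H\Lambda=n^{o(1)}$ and $\delta=1/\log n$, we have $\Xi=n^{o(1)}$. For ReLU, most steps are very cheap, and about one step in $\sqrt n$ is nearly as expensive as a dense step.

If moreover $B=o(\log n)$, the whole text takes $n^{3/2+o(1)}$ basic operations and score evaluations in expectation. This condition restricts only the scores that actually occur. The product of query and key norms may be far larger than $\log n$.

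## 5 Theoretical Insight II: Smoothness Sets the Exponent

**Theorem 5.1.** For each $\alpha\ge1$ there is a constant $\Lambda_0$ such that the following holds for every $\varepsilon>0$. Suppose a decoder has

- fixed window $n^{1/\alpha-\varepsilon}$, or
- variable window $n^{1/\alpha-1/2-\varepsilon}$.

Then its error is $1-o(1)$ on some $(\alpha,\Lambda_0)$-regular transformer with one layer, one head and one neuron with activation $u\mapsto\max\{u,0\}^\alpha$.

*Proof sketch.* Each row hides a mean at distance $O(\eta)$ from the kink of the activation, with $\eta^\alpha$ slightly above $n^{-1/2}$. A high-order finite difference of the activation has size about $\eta^\alpha$, which $\Theta(n)$ tokens reveal. The same finite difference nearly annihilates the response of any step that reads polynomially fewer than $\eta^{-2}$ entries. So about an $\eta^\alpha$ fraction of the steps must read nearly $\eta^{-2}$ entries. See Appendix D.1. ∎

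**Discussion.** The decoder may use unlimited time and memory. The hard scores are position biases, or equivalently dot products with one-hot keys of dimension $n$. The theorem does not exclude gains from algebraic structure in low dimension.

## 6 Theoretical Insight III: Old Rows Must Be Revisited

**Theorem 6.1.** For every $\varepsilon>0$, a single-pass decoder with variable window $n^{1-\varepsilon}$ has error at least $1/2-o(1)$ on some two-layer, one-head transformer. This transformer is $(\alpha,\Lambda_0(\alpha))$-regular for every $\alpha$.

*Proof sketch.* All generated tokens attend to one earlier position, and together they reveal its hidden state to accuracy about $n^{-1/2}$. A single-pass decoder does not know which position this will be while that position's row is available. See Appendix D.2. ∎

**Corollary 6.2.** Fix $\alpha\ge1$, $L\ge2$ and $H\ge1$, and let $\Lambda_0\le\Lambda\le n^{o(1)}$. The sparsity exponent is $1$ for single-pass decoders, $1/\alpha$ for fixed windows, and $\max\{0,1/\alpha-1/2\}$ for variable windows.

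*Proof.* The upper bounds are dense decoding and Theorem 4.1 with $\delta=1/\log n$. The lower bounds are Theorems 5.1 and 6.1, padded with unused heads and with layers that preserve the state. ∎

## 7 Conclusion and Future Discussion

Dense generation can be reproduced from a polynomially small fraction of the attention entries, whether or not the attention matrix is sparse.

**Takeaway 1: Correct the cache on demand.** An error stored in the cache affects all later tokens in the same direction. Fresh random corrections remove this effect cheaply, and a single-pass method cannot.

**Takeaway 2: Randomize the window size.** For ReLU, this lowers the exponent from $1$ to $1/2$. With one more derivative, it lowers the exponent from $1/2$ to $0$.

**Future Direction 1: Typical inputs.** Our ReLU lower bound keeps a neuron near its kink. An instance-adaptive decoder might do much better when this is rare.

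**Future Direction 2: Zero error.** For $\alpha<2$ our average window grows polynomially in $1/\delta$. We do not know the optimal window for exact sampling from deep ReLU transformers.

---

# Appendix

## A Preliminary

**Fact A.1.** A map $f$ is $[f]_\alpha$-Lipschitz. Its Taylor polynomial $P$ of degree $m$ at $x$ satisfies $\|f(y)-P(y)\|\le[f]_\alpha\|y-x\|^\alpha$. The chain and product rules give
$$\|f\circ g\|_\alpha=O\big(\|f\|_\alpha(1+[g]_\alpha)^{m+1}\big),\qquad\|fg\|_\alpha=O(\|f\|_\alpha\|g\|_\alpha),$$
the latter for scalar $f$. The constants do not depend on the dimension.

The Taylor polynomial of a composition or product can be evaluated from $O(1)$ evaluations of those of its parts, by interpolation along a line.

**Cached rows.** The decoder stores approximate states $\hat h_i^\ell$. Suppressing the layer and head, let $\hat s_{ij}=S_{ij}(\hat h_i^{\ell-1},\hat h_j^{\ell-1})$, and let $\hat p_i$ be the softmax of $(\hat s_{ij})_{j\le i}$. A *row draw* is a sample $j\sim\hat p_i$. The *cost* of a procedure counts its row draws, single-score evaluations and basic operations.

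Fix $\theta\in(0,1/2]$ and put $\beta=\alpha(1-\theta)/2\ge1/4$.

**Definition A.2 (Expansion).** Let $A,c\ge1$. An *$(A,c)$-expansion* of a vector $z$ is a sequence of randomized procedures with outputs $\Delta_0,\Delta_1,\dots$ such that

- $\sum_{r\ge0}\mathbb E\Delta_r=z$;
- on every execution, $\|\Delta_r\|\le A2^{-\beta r}$ and $\Delta_r$ costs at most $c\,2^{(1+\theta)r}$.

## B The Sparse Decoder

Fix a smooth $\psi:\mathbb R\to[1/4,4]$, with bounded derivatives of every order, such that $\psi(u)=e^u$ on $[-1,1]$. The cache is *good at step $t$* if $\|\hat h_i^\ell-h_i^\ell\|\le1/(2\Lambda)$ for all $i\le t$ and $\ell\le L$. In that case every cached score and every cached logit is within $1$ of its true value.

### B.1 Main Result 1: Upper Bound on the Window

*Proof of Theorem 4.1.* Set
$$\theta=\frac1{2\log_2(n/\delta)},\qquad R=\Big\lceil\beta^{-1}\log_2\frac{12\sqrt n}\delta\Big\rceil,\qquad b=2^{-\beta R}\le\frac\delta{12\sqrt n}.$$
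Since $\beta^{-1}\le(2/\alpha)(1+2\theta)$, we have $\theta R=O(1)$ and $2^R=O((n/\delta^2)^{1/\alpha})$.

**The decoder.** First suppose that exact row draws are available. At step $t$, extend the cache by Lemma B.1. Lemma B.2 then gives an expansion of a vector $\tilde h_t^L$, which equals $h_t^L$ if the cache is good. If $t\ge n_0$, repeat the following round.

1. Propose $y$ with probability proportional to $\exp U_y(\hat h_t^L)$.
2. Flip the coin of Lemma C.1, with cutoff $R$, for $z=\tilde h_t^L$ and
$$f_y(g)=\tfrac18\psi\big(U_y(g)-U_y(\hat h_t^L)\big)\in[1/32,1/2].$$
3. On heads, output $y$.

Each round succeeds with probability at least $1/64$. Stop after $O(\log(n/\delta))$ rounds, and output an arbitrary token if all of them fail. With a suitable constant, the probability that this ever happens is at most $\delta/4$.

**Error.** Consider a comparison process that has no cap on the rounds and that samples from the true next-token law whenever the cache is bad. It can be coupled to agree with the decoder except with probability $\delta/2$.

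If the cache is good, a proposed $y$ is accepted with probability $(1+e_y)\frac18\exp(U_y(h_t^L)-U_y(\hat h_t^L))$, where $|e_y|\le b$. Hence the comparison process has a next-token law $\tilde p$ whose ratio to the true law $p$ satisfies
$$|\tilde p_y/p_y-1|\le2b/(1-b)\le4b.$$
This holds conditionally on the tokens and the cache. By averaging, it holds conditionally on the tokens alone.

Thus $\mathrm{KL}(\tilde p\|p)\le\chi^2(\tilde p\|p)\le16b^2$. By the chain rule and Pinsker's inequality, the comparison process is within $\sqrt{8n}\,b\le\delta/4$ of $\mathcal P$. With exact row draws, the decoder therefore has error at most $3\delta/4$.

**Cost.** By Fact A.1, $\|f_y\|_\alpha\le\Lambda^{O(1)}$. By Lemmas B.1, B.2 and C.1, a step always costs at most $\Xi\,2^{(1+\theta)R}$. Its expected cost is at most
$$\Xi\sum_{r=0}^R2^{(1+\theta-\beta)r}\le\Xi(R+1)\max\{1,\,b\,2^{(1+\theta)R}\}.$$
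These are the claimed bounds after enlarging $\Xi$. They hold whatever the row draws return, because the expectation is only over the level chosen in Lemma C.1.

**Implementing row draws.** Let $\mathcal N$ be the resulting deterministic bound on the total number of draws. Replace each draw by the procedure of Lemma B.3, with $\delta'=\delta/(4(\mathcal N+nLH))$. Couple each such draw optimally with the corresponding draw of the exact-draw decoder, until the first disagreement.

The exact-draw run is independent of the labels in Lemma B.3, and it creates at most $nLH$ cached rows. So the labels fail for one of these rows with probability at most $nLH\delta'$. On rows where they do not fail, each draw disagrees with probability at most $\delta'$. The two runs therefore differ with probability at most $\delta/4$. The additional factor $\log^{O(1)}(n/\delta')$ is absorbed in $\Xi$. ∎

*Proof of Corollary 4.2.* Implement a row draw by choosing $j\in[i]$ uniformly and accepting with probability $\min\{1,e^{\hat s_{ij}-B-1}\}$, for at most $\lceil e^{2B+2}\log(1/\delta')\rceil$ attempts. If the cached scores lie in $[-B-1,B+1]$, the result is within $\delta'$ of $\hat p_i$.

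The exact-draw run is within $3\delta/4$ of $\mathcal P$. So its true scores leave $[-B,B]$ with probability at most $7\delta/4$. Its cache is bad with probability at most $\delta/4$, and the coupling of the draws adds $\delta/4$. The total error is at most $3\delta$. ∎

### B.2 A Coarse Cache

**Lemma B.1.** With exact row draws, a cache can be maintained at cost $(H\Lambda)^{O(L)}\log(n/\delta)$ per step so that it is good at all steps with probability at least $1-\delta/4$. The tokens may depend on the earlier cache.

*Proof.* Put $\hat h_t^0=h_t^0$. For $\ell=1,\dots,L$ and each head $a$, let $\hat o_t^{\ell,a}$ be the average of $V^{\ell,a}(\hat h_j^{\ell-1})$ over $N_0$ fresh draws from row $t$. Put $\hat h_t^\ell=F^\ell(\hat h_t^{\ell-1},\hat o_t^{\ell,1},\dots,\hat o_t^{\ell,H})$.

Let $\varepsilon_0=(12H\Lambda^3)^{-L}/(2\Lambda)$. Given the past, the expected distance of each average from its mean is at most $\Lambda/\sqrt{N_0}$. Take $N_0=O(\Lambda^2\varepsilon_0^{-2}\log(nLH/\delta))$. By the bounded differences inequality and a union bound, all these distances are at most $\varepsilon_0$ with probability at least $1-\delta/4$.

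On this event, let $e_\ell=\max_i\|\hat h_i^\ell-h_i^\ell\|$. The scores of layer $\ell$ have error at most $2\Lambda e_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so each head has error at most $\varepsilon_0+\Lambda e_{\ell-1}+4\Lambda^2e_{\ell-1}$. Therefore $e_\ell\le6H\Lambda^3(e_{\ell-1}+\varepsilon_0)$. Since $e_0=0$, induction gives $e_\ell\le(12H\Lambda^3)^\ell\varepsilon_0\le1/(2\Lambda)$. ∎

### B.3 Expanding the Hidden States

**Lemma B.2.** Fix the tokens and any cache up to step $t$. There is a vector $\tilde h_t^L$ with an $((H\Lambda)^{O(1)},(H\Lambda/\theta)^{O(L)})$-expansion. If the cache is good, then $\tilde h_t^L=h_t^L$.

*Proof.* For each layer and head, define
$$G_{ij}(g,g')=\psi\big(S_{ij}(g,g')-\hat s_{ij}\big)\cdot\big(V(g'),1\big).$$
Let $Q(w,u)$ equal $w/u$ when $\|w\|\le4\Lambda$ and $u\in[1/4,4]$. Extend it using smooth cutoffs in $u$ and in $\|w\|^2/\Lambda^2$, so that $\|Q\|_\alpha=O(\Lambda)$. Put
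$$\tilde F^\ell(g,z_1,\dots,z_H)=F^\ell(g,Q(z_1),\dots,Q(z_H)).$$
By Fact A.1, every $\|G_{ij}\|_\alpha$ and $\|\tilde F^\ell\|_\alpha$ is at most some $\Gamma=(H\Lambda)^{O(1)}$, and we take $\Gamma\ge\Lambda$.

Define $\tilde h_i^0=h_i^0$ and
$$z_i^{\ell,a}=\mathbb E_{j\sim\hat p_i^{\ell,a}}\,G_{ij}^{\ell,a}(\tilde h_i^{\ell-1},\tilde h_j^{\ell-1}),\qquad\tilde h_i^\ell=\tilde F^\ell(\tilde h_i^{\ell-1},z_i^{\ell,1},\dots,z_i^{\ell,H}).$$

Suppose the cache is good and $\tilde h^{\ell-1}=h^{\ell-1}$. Then $\psi(s_{ij}-\hat s_{ij})=e^{s_{ij}-\hat s_{ij}}$. So $z_i^{\ell,a}=u\cdot(o_i^{\ell,a},1)$ with $u=\sum_je^{s_{ij}}/\sum_je^{\hat s_{ij}}\in[1/4,4]$. Thus $Q(z_i^{\ell,a})=o_i^{\ell,a}$, and $\tilde h^\ell=h^\ell$ follows by induction.

We build the expansions by induction as well. The known vector $h_i^0$ has the $(\Gamma+1,1)$-expansion $\Delta_0=h_i^0$, $\Delta_r=0$ for $r\ge1$. Suppose every $\tilde h_j^{\ell-1}$ has a $(\Gamma+1,c)$-expansion.

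1. Concatenate the expansions of $\tilde h_i^{\ell-1}$ and $\tilde h_j^{\ell-1}$ level by level, and apply Lemma C.2 to $G_{ij}$ with $\nu=1$.
2. To obtain level $r$ of an expansion of $z_i^{\ell,a}$, draw $j\sim\hat p_i^{\ell,a}$ and run level $r$ of the expansion from item 1.
3. Concatenate these $H$ expansions with that of $\tilde h_i^{\ell-1}$, and apply Lemma C.2 to $\tilde F^\ell$ with $\nu=1$.

Both applications have $A\le(H+1)(\Gamma+1)$. The result is a $(\Gamma+1,c\,(H\Lambda/\theta)^{O(1)})$-expansion of $\tilde h_i^\ell$. ∎

### B.4 Row Draws from Top-$k$ Calls

**Lemma B.3.** Let $\delta'\in(0,1/2)$ and $D=\lceil\log_2n\rceil$. Give each position an independent uniform label in $\{0,1\}^D$. There is a procedure, with charge and operation count always at most $\log^{O(1)}(n/\delta')$, that returns an index of a given cached row. For each fixed row, with probability at least $1-\delta'$ over the labels, its output is within $\delta'$ of $\hat p_i$ in total variation.

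*Proof.* A *bucket* is the set of positions $j\le i$ whose labels begin with a given string. Put $\kappa=\lceil\log_2(2n/\delta')\rceil$ and $K=2(D+1)\kappa$.

To make a proposal, choose a uniform length $r\in\{0,\dots,D\}$ and a uniform string of that length. Retrieve the top $\kappa$ cached scores of its bucket, and choose one of the $\kappa$ slots uniformly. An empty slot is a failed proposal. The probability $w_j$ of proposing $j$ can be computed with $D+1$ calls, one for each bucket containing $j$.

Let $j$ have rank $\rho_j$ in the row, so that $\hat p_{ij}\le1/\rho_j$. At length $r=\lceil\log_2\rho_j\rceil$, the probability that its bucket contains $\kappa$ better-ranked positions is at most $\binom{\rho_j-1}{\kappa}2^{-r\kappa}\le1/\kappa!\le\delta'/n$. So, with probability at least $1-\delta'$ over the labels,
$$w_j\ge\frac1{K\rho_j}\ge\frac{\hat p_{ij}}K\quad\text{for all }j\le i.$$

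Assume this, and let $Z=\sum_je^{\hat s_{ij}}$. For a proposal $j$, the variable $e^{\hat s_{ij}}/w_j$, taken to be $0$ on failure, has mean $Z$ and lies in $[0,KZ]$. By the Chernoff bound, an average $\hat Z$ of $O(K\log(1/\delta'))$ copies lies in $[Z/2,2Z]$ except with probability $\delta'/2$.

Now accept a fresh proposal $j$ with probability $\min\{1,e^{\hat s_{ij}}/(2K\hat Zw_j)\}$. When $\hat Z\in[Z/2,2Z]$, the ratio is at most $1$, an accepted index has law $\hat p_i$, and each attempt succeeds with probability at least $1/(4K)$. So $O(K\log(1/\delta'))$ attempts suffice except with probability $\delta'/2$. If they all fail, or if $\hat Z=0$, return $i$. ∎

## C Bounded Multilevel Expansions

### C.1 From an Expansion to a Coin

**Lemma C.1.** Let $z$ and $f$ satisfy the first two conditions of Lemma C.2, with $f$ taking values in $[1/32,1/2]$. For every integer $R\ge1$ there is a coin with
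$$|\Pr[\text{heads}]-f(z)|\le2^{-\beta R}f(z).$$
It always costs at most $c'2^{(1+\theta)R}$, and its expected cost is at most $c'\sum_{r=0}^R2^{(1+\theta-\beta)r}$, where $c'=c\,(2A\Gamma/\theta)^{O(1)}$.

*Proof.* Apply Lemma C.2 with $\nu=1/224$. Draw $r\ge1$ with probability $w_r=(2^\beta-1)2^{-\beta r}$, and compute
$$X=\Delta_0'+\mathbf 1[r\le R]\,\Delta_r'/w_r.$$
Since $2^\beta-1\ge1/6$, the number $X$ is within $7\nu=1/32$ of the range of $f$. So $X\in[0,1]$, and we output heads with probability $X$. The bias is at most $\sum_{r>R}\nu2^{-\beta r}\le6\nu2^{-\beta R}\le2^{-\beta R}f(z)$. The cost bounds follow because $\Delta'_r$ is computed only when $r\le R$. ∎

### C.2 Composition Preserves the Rates

**Lemma C.2.** Suppose that

- $z$ has an $(A,c)$-expansion;
- $\|f\|_\alpha\le\Gamma$ with $\Gamma\ge1$, and $f$ and its Taylor polynomials can be evaluated at cost $O(1)$;
- $\nu\in(0,1]$.

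Then $f(z)$ has a $(\Gamma+1,c')$-expansion $(\Delta'_r)$ with $c'=c\,(2A\Gamma/(\theta\nu))^{O(1)}$. Moreover, on every execution, $\Delta_0'$ is within $\nu$ of the range of $f$, and $\|\Delta_r'\|\le\nu2^{-\beta r}$ for $r\ge1$.

*Proof.* **Step 1: a convergent sequence.** Let $q=2^{m+1}$, and let $a_0,\dots,a_m$ be the constants of Lemma C.3, which sum to $1$. For integers $r\ge0$ and $w\ge1$, define, with all copies independent,
$$M(r,w)=\sum_{s=0}^r\big(\text{average of }w2^{r-s}\text{ copies of }\Delta_s\big),\qquad\tau_r=\sum_{e=0}^ma_e\,\mathbb Ef(M(r,2^e)).$$
Since $1-2\beta\le\theta$ and $\sum_{s\le r}2^{\theta s}\le(2/\theta)2^{\theta r}$,
$$4(m+1)A^2\sum_{s=0}^r2^{s-r}2^{-2\beta s}\le v_r:=\frac{8(m+1)A^2}\theta\,2^{-(1-\theta)r}.\tag{1}$$
So $M(r,w)$ has variance at most $v_r\to0$, and its mean tends to $z$. As $f$ is Lipschitz, $\tau_r\to f(z)$.

**Step 2: a pool of samples.** Fix $r$. For each $s\le r$, generate $2^{r-s}$ groups, each consisting of $q$ independent copies of $2^{s-r}\Delta_s$. Write $X_{u,1},\dots,X_{u,q}$ for group $u$. Given a permutation $\pi_u$ of $[q]$ for each group, set
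$$M^\pi(w)=\sum_u\frac1w\sum_{k=1}^wX_{u,\pi_u(k)}\qquad(1\le w\le q).$$
For each fixed $\pi$, this has the law of $M(r,w)$. The vector $\bar M=M^\pi(q)$ does not depend on $\pi$.

Condition on the pool, and let $Y(\pi)$ be the concatenation of $M^\pi(2^e)-\bar M$ for $e=0,\dots,m$. For uniform $\pi$, this is a sum of independent mean-zero vectors, one for each group. A group of level $s$ contributes a vector of norm at most $2\sqrt{m+1}\,A2^{s-r-\beta s}$. By (1), the squares of these bounds sum to at most $v_r$.

Draw $(\pi,W)$ by Lemma C.4. Multiplying by $W$ converts expectations to those under uniform $\pi$. Since $x^\alpha e^{-x}$ and $xe^{-x}$ are bounded for $x\ge0$, every execution satisfies
$$W\|Y(\pi)\|=O(v_r^{1/2}),\qquad W\|Y(\pi)\|^\alpha=O(v_r^{\alpha/2}).\tag{2}$$

**Step 3: three estimators.** Let $P$ be the Taylor polynomial of $f$ of degree $m$ at $\bar M$, and put $f^\circ=f-P$. Let $N_e$ be an average of $2^e$ fresh copies of $\Delta_{r+1}$. Write $\mathrm{id}$ for the identity permutations. Define
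$$T_r=f(\bar M)+W\sum_ea_e\big(f(M^\pi(2^e))-f(\bar M)\big),$$
$$D_r=W\sum_ea_e\big(f^\circ(M^\pi(2^{e+1}))-f^\circ(M^\pi(2^e))\big),$$
$$D_r'=\sum_ea_e\big(f(M^{\rm id}(2^{e+1})+N_e)-f(M^{\rm id}(2^{e+1}))\big).$$

Then $\mathbb ET_r=\tau_r$. The polynomial $P$ depends only on the pool. By Lemma C.3, it contributes zero to the conditional expectation of $D_r$. Hence
$$\mathbb ED_r=\sum_ea_e\,\mathbb Ef(M(r,2^{e+1}))-\tau_r.$$
Also, $M^{\rm id}(2^{e+1})+N_e$ has the law of $M(r+1,2^e)$. Therefore $\mathbb E(D_r+D_r')=\tau_{r+1}-\tau_r$.

By Fact A.1 and (2),
$$\|T_r-f(\bar M)\|=O(\Gamma v_r^{1/2}),\qquad\|D_r\|=O(\Gamma v_r^{\alpha/2}),\qquad\|D_r'\|=O(\Gamma A2^{-\beta r}).$$
Recall that $\beta=\alpha(1-\theta)/2$. So for some $A_1=O(\Gamma(A^2/\theta)^{\alpha/2})$,
$$\|T_r-f(\bar M)\|\le A_12^{-r/4},\qquad\|D_r+D_r'\|\le A_12^{-\beta(r+1)}.$$

The pool costs $O(\sum_{s\le r}2^{r-s}c\,2^{(1+\theta)s})=O(c\,\theta^{-1}2^{(1+\theta)r})$. There are fewer than $2^{r+1}$ groups, so the same bound covers Lemma C.4 and all three estimators.

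**Step 4: shifting the levels.** Let $r_0\ge0$ be the least integer with $A_12^{-r_0/4}\le\nu$. Put
$$\Delta_0'=T_{r_0},\qquad\Delta_r'=D_{r_0+r-1}+D'_{r_0+r-1}\quad(r\ge1).$$
The expectations telescope to $f(z)$. The norm bounds follow from $\beta\ge1/4$. The cost bound follows from $2^{r_0}\le(2A\Gamma/(\theta\nu))^{O(1)}$. ∎

### C.3 Toolkit: Extrapolation and Tilting

**Lemma C.3.** Let $a_0,\dots,a_m$ solve the Vandermonde system $\sum_ea_e2^{-ej}=\mathbf 1[j=0]$ for $j=0,\dots,m$. Fix a pool as above, and let the $\pi_u$ be independent and uniform. Then every polynomial map $P$ of degree at most $m$ satisfies
$$\sum_{e=0}^ma_e\,\mathbb E_\pi\big[P(M^\pi(2^{e+1}))-P(M^\pi(2^e))\big]=0.$$

*Proof.* The vectors $Z_k=\sum_uX_{u,\pi_u(k)}$, $k\in[q]$, are exchangeable, and $M^\pi(w)$ is the average of the first $w$ of them. Let $T$ be $j$-linear with $j\le m$. Expand $T(M^\pi(w),\dots,M^\pi(w))$ and group the terms by which indices coincide. Its expectation is
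$$w^{-j}\sum_{\mathcal B}w(w-1)\cdots(w-|\mathcal B|+1)\,t_{\mathcal B}.$$
Here $\mathcal B$ ranges over the partitions of $[j]$, and $t_{\mathcal B}$ does not depend on $w$, by exchangeability.

Thus $\mathbb E_\pi P(M^\pi(w))=P_1(1/w)$ for a polynomial $P_1$ of degree at most $m$. Both $\sum_ea_eP_1(2^{-e})$ and $\sum_ea_eP_1(2^{-e-1})$ equal $P_1(0)$. ∎

**Lemma C.4.** Suppose that

- $\Omega$ is a finite set, and $Y_1,\dots,Y_N$ are vector-valued functions on $\Omega$ with average zero;
- $\|Y_u\|\le b_u$ and $\sum_ub_u^2\le v$, where $v>0$.

Put $Y(\omega)=\sum_uY_u(\omega_u)$ for $\omega\in\Omega^N$. With $O(N|\Omega|)$ basic operations, one can draw $(\omega,W)$ such that, for every function $G$, $\mathbb E[WG(\omega)]$ is the average of $G$ over $\Omega^N$. On every execution,
$$0\le W\le8\exp(-\|Y(\omega)\|/\sqrt v).$$

*Proof.* Rescale so that $v=1$, and let $\Phi(x)=\cosh\|x\|$. The Hessian of $\Phi$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, so its norm is at most $\Phi(x)$. Also $\Phi(x+y)\le e^{\|y\|}\Phi(x)$. Since $Y_u$ has mean zero and $b_u\le1$, Taylor's theorem gives
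$$\bar\Phi_u(x):=\frac1{|\Omega|}\sum_{o\in\Omega}\Phi(x+Y_u(o))\le(1+eb_u^2/2)\,\Phi(x).$$

Start from $y_0=0$. At stage $u$, choose $\omega_u=o$ with probability proportional to $\Phi(y_{u-1}+Y_u(o))$, and set $y_u=y_{u-1}+Y_u(\omega_u)$. The likelihood ratio of the uniform law to this law is
$$W=\prod_u\frac{\bar\Phi_u(y_{u-1})}{\Phi(y_u)}=\frac1{\Phi(y_N)}\prod_u\frac{\bar\Phi_u(y_{u-1})}{\Phi(y_{u-1})}\le\frac{e^{e/2}}{\cosh\|y_N\|}\le8e^{-\|y_N\|}.\qquad∎$$

## D Lower Bounds

Constants in this appendix may also depend on $\varepsilon$. Let $N=\lfloor n/5\rfloor$ and $I=\{2N+1,\dots,3N\}$. Fix a smooth, compactly supported $\chi:\mathbb R\to[-2,2]$ with $\chi(u)=u$ on $[-1,1]$.

The vocabulary is $\{\pm1\}$, the hidden states are scalars, and the prompt alternates $+1,-1,\dots$. Set
$$E_j(x)=x\,\mathbf 1[j\le2N],\qquad V=\chi,\qquad U_y(h)=\log(1+y\chi(h)/4).$$
A final state $h\in[-1,1]$ then produces a token with mean $h/4$. Generated tokens do not affect the hidden states.

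In the first layer, each row $i\in I$ hides signs $\xi_{i,1},\dots,\xi_{i,N}$ through
$$e^{s_{i,2u-1}}=2+\xi_{i,u},\qquad e^{s_{i,2u}}=2-\xi_{i,u},\qquad e^{s_{ij}}=\frac1{i-2N}\quad(2N<j\le i).$$
These score functions are constants. Unspecified scores are zero. Writing $\bar\xi_i$ for the average sign in row $i$, we have
$$o_i^1=\lambda\bar\xi_i,\qquad\lambda=\frac{2N}{4N+1}\in[2/5,1/2].$$
In both proofs, given means $\mu_i$, the signs are independent with $\mathbb E\xi_{i,u}=\mu_i$.

### D.1 Main Result 2: Fixed and Variable Windows

*Proof of Theorem 5.1.* Take $L=1$, $n_0=2N+1$ and $F(h,o)=\max\{\chi(o),0\}^\alpha$. This transformer is $(\alpha,\Lambda_0)$-regular for a constant $\Lambda_0$. We may assume $\varepsilon<1/\alpha$. Put
$$\zeta=\varepsilon/8,\qquad\eta^\alpha=n^{-1/2+\zeta},\qquad K=\lceil\eta^{-2}n^{-\zeta}\rceil\ge n^{1/\alpha-3\zeta},\qquad p=\lceil2/\zeta\rceil.$$
For $t\in I$, draw $e_t\sim\mathrm{Bin}(p,1/2)$ independently. Set $\mu_t=(e_t-p+1)\eta$ and $\sigma_t=(-1)^{p-e_t}$. For large $n$, all $|\mu_t|\le1/3$. Our test statistic is
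$$\mathcal T=\sum_{t\in I}\sigma_tx_{t+1}.$$

**The dense model.** The summands are independent and identically distributed. The mean $\mu_t$ is positive only when $e_t=p$. Also $\mathbb E|\bar\xi_t-\mu_t|\le N^{-1/2}$, and the activation is Lipschitz on $[-1,1]$. Hence, for large $n$ and a constant $c_0>0$,
$$\mathbb E[\sigma_tx_{t+1}]\ge2^{-p}(\lambda\eta)^\alpha/4-O(N^{-1/2})\ge2c_0\eta^\alpha.$$
Since $N\eta^\alpha\gg\sqrt N$, Chebyshev's inequality gives $\mathcal T\ge c_0N\eta^\alpha$ with probability $1-o(1)$.

**The decoder.** Let $Z_t=x_{t+1}\mathbf 1[k_t\le K]$. Condition on the decoder's random choices and on $(e_s,\xi_s)$ for all $s\ne t$. This determines everything before step $t$. Moreover, $Z_t$ can be computed with charge at most $K$ on row $t$, by stopping before the charge of step $t$ exceeds $K$.

By Lemma D.1, the conditional expectation of $\sigma_tZ_t$ has absolute value at most
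$$O\big((\eta\sqrt K)^p\big)+e^{-K/4}=O(1/n).$$
So $|\mathbb E[\sigma_sZ_s\sigma_tZ_t]|=O(1/n)$ for $s<t$, and $\mathbb E(\sum_t\sigma_tZ_t)^2=O(n)$.

The difference $|\mathcal T-\sum_t\sigma_tZ_t|$ is at most the number of steps with $k_t>K$. Under the fixed-window hypothesis there are none. Under the variable-window hypothesis, their expected number is at most $n^{1/2+1/\alpha-8\zeta}/K\le\sqrt n$.

In both cases $\mathbb E|\mathcal T|=O(\sqrt n)$, so $\mathcal T\ge c_0N\eta^\alpha$ has probability $o(1)$. Once all $e_t$ and $\xi_t$ are fixed, this event depends only on the text. By averaging, some fixed instance has error $1-o(1)$. ∎

### D.2 Main Result 3: Single-Pass Decoders

*Proof of Theorem 6.1.* Assume $\varepsilon<1$. Take $L=2$, $n_0=3N+1$ and $F^1(h,o)=F^2(h,o)=\chi(o)$. Put $\eta=n^{-1/2+\varepsilon/8}$ and $K=\lceil n^{1-\varepsilon/2}\rceil$. Let $\mu_i=\sigma_i\eta$ for independent uniform signs $\sigma_i$.

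Choose $i^*\in I$ uniformly and independently. In the second layer, every row $t>3N$ has score $2\log n$ at $j=i^*$. Then $h_t^2=\lambda\bar\xi_{i^*}+O(1/n)$. Let $X=\sum_{t=3N+1}^{4N}x_{t+1}$. Since $\eta\gg N^{-1/2}$, the dense model satisfies $\sigma_{i^*}X>0$ with probability $1-o(1)$.

The decoder's first $3N$ steps are independent of $i^*$. So $\mathbb Ek_{i^*}\le n^{2-\varepsilon}/N$, and $\Pr[k_{i^*}>K]=o(1)$.

Condition on $i^*$, the other rows and the decoder's random choices. A single-pass decoder accesses row $i^*$ only at step $i^*$. Therefore $\mathrm{sign}(X)\mathbf 1[k_{i^*}\le K]$ can be computed with charge at most $K$ on that row. Lemma D.1 with $p=1$ gives
$$|\mathbb E[\sigma_{i^*}\mathrm{sign}(X)]|\le O(\eta\sqrt K)+o(1)=o(1).$$
Thus the decoder satisfies $\sigma_{i^*}X>0$ with probability at most $1/2+o(1)$. Averaging over instances proves the theorem. ∎

### D.3 What a Window Learns About One Row

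**Lemma D.1.** Suppose that

- the signs of one hidden row are independent with common mean $\mu\in[-1/3,1/3]$;
- a procedure accesses them only through calls of total charge at most $K$, where $K\ge1$ is an integer;
- the procedure outputs a number in $[-1,1]$, with expectation $a(\mu)$.

If $\mu^{(0)}<\dots<\mu^{(p)}$ lie in $[-1/3,1/3]$ with equal spacing $\eta$, then, for a constant $C_p$ depending only on $p$,
$$\Big|2^{-p}\sum_{e=0}^p(-1)^{p-e}\binom pe a(\mu^{(e)})\Big|\le C_p(\eta\sqrt K)^p+e^{-K/4}.$$

*Proof.* Simulate a call with mask $J$ and size $\kappa$ by scanning $J\cap[2N]$ in increasing order, revealing signs as needed. Stop when $\kappa$ entries of weight $3$ have been found. These entries are the answer, since $3$ is the largest possible weight and ties favor smaller indices. If the scan ends first, all weights in $J$ are known.

Each newly revealed sign gives the scanned entry weight $3$ with conditional probability at least $1/3$. This happens at most $K$ times over all calls. So the probability of revealing more than $6K$ signs is at most $\Pr[\mathrm{Bin}(6K,1/3)\le K]\le e^{-K/4}$. Stop and output $0$ in that case. This changes $a$ by at most $e^{-K/4}$.

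The successively revealed signs are independent with mean $\mu$. So the modified expectation has the form $\tilde a(\mu)=\mathbb E_\mu\,g(\xi_1,\dots,\xi_{6K})$, where $|g|\le1$ and $g$ does not depend on $\mu$. A change of measure gives
$$\tilde a(\mu+w)=\mathbb E_\mu\Big[g\prod_{u=1}^{6K}\Big(1+w\,\frac{\xi_u-\mu}{1-\mu^2}\Big)\Big].$$
Distinct products of the centered signs are orthogonal. By Cauchy–Schwarz,
$$|\tilde a^{(p)}(\mu)|\le p!\binom{6K}p^{1/2}(1-\mu^2)^{-p/2}\le C_pK^{p/2}.$$
A $p$-th finite difference with spacing $\eta$ is at most $\eta^p\sup|\tilde a^{(p)}|$ in absolute value, which proves the lemma. ∎
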